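\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{First- and Second-Order Limits of\\ Active Social Network De-anonymization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many queries are needed to identify an anonymous victim $J$ among the $m$ users of a social network. The attacker holds a noisy scan of the group memberships and receives noisy responses to membership queries. Shirani, Garg and Erkip bounded the expected number of queries by $H(J)/I(U;Y)+O(\log\log m)$, and their leading coefficient has been regarded as optimal. Both terms are improved here. A new strategy uses $H(J)/R+O(1)$ queries, where $R\geq I(U;Y)$ is the value of an optimal stopping problem and $R/I(U;Y)$ can be arbitrarily large. A converse shows that $R$ is the optimal rate for every noise model and every prior. For diffuse priors, the strategy saves a further $\kappa\log\log m$ queries, with $\kappa$ explicit. For the uniform prior, $\kappa$ is shown to be optimal under a condition which includes all models with noiseless responses. This also gives the exact second-order term, in every noise model, for attacks that never query a group twice.
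\end{abstract}

\section{Introduction}
The groups that a person joins in a social network can identify her. Wondracek et al.~\cite{kruegel} turned this into an attack. The attacker first scans the public membership lists. When an unknown victim visits its website, it tests her browser history for one group after another and compares the responses with the scan. The number of tests required measures how much anonymity the victim has.

Shirani, Garg and Erkip~\cite{allerton} gave a stochastic model for this attack. In~\cite{its} they introduced the information threshold strategy (ITS), with the guarantee
\begin{equation}\label{eq:old}
\E(Q_{ITS})\leq \frac{H(J)}{I(U;Y)}+O(\log\log m).
\end{equation}
Here $U$ is a scanned membership bit and $Y$ is the response to the corresponding query. They also argued that the coefficient $1/I(U;Y)$ cannot be improved. Later work extends the ITS to preferential attachment, stochastic block and power-law networks~\cite{jsac,power}. The strategy of~\cite{jsac} reduces to that of~\cite{its} when edges are independent. To our knowledge, no better leading coefficient and no exact second-order term has been published for this model.

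The ITS queries each group once, in a fixed order. The model imposes neither restriction, and lifting them improves both terms of \eqref{eq:old}. First, a surprising response can make a second query to the same group more informative than a query to a new one. Repeating optimally gives a rate $R\geq I(U;Y)$, which we prove to be the first-order limit. The optimality claim of~\cite{its} therefore fails whenever $R>I(U;Y)$. Second, near the end of the attack the groups can be selected to suit the few leading candidates. This makes the $\log\log m$ term negative. We determine its coefficient for a class of models that contains an open set of parameters.

Several ingredients come from other problems. The threshold analysis is that of variable-length feedback codes~\cite{ppv11,kpv}, as in~\cite{its}. The rate $R$ is a Gittins index~\cite{gittins} with information as the reward, and our first converse adapts the fair-charge argument for bandits~\cite{weber}. The square-root gain in a pairwise error bound is familiar from~\cite{ppv10}. The optimization that defines $\kappa$ is the one in the asynchronous capacity per unit cost of Chandar, Tchamkerten and Tse~\cite{ctt}. Converses for feedback codes, including the recent second-order bound of Yavas~\cite{yavas}, let the encoder choose its inputs freely. Our attacker must choose among the columns of a random matrix that it sees in full, and the main work is to measure what this choice is worth.

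Section II states the model. Section III gives the strategy and its performance, Section IV gives the converses, and Section V concludes. The proofs are in the Appendix.

\section{Problem Formulation}
We use the model of~\cite{its}, written in matrix form. Logarithms are natural.

\begin{Definition}
A network with $m\geq2$ users and $n$ groups is an array of independent pairs of bits $(Z_{ji},U_{ji})$, $j\in[1,m]$, $i\in[1,n]$, each with law $P_{Z,U}$. The bit $Z_{ji}$ indicates that user $j$ belongs to group $i$. The attacker knows the scan $G=(U_{ji})$. The victim $J$ is independent of the network and has a known law $P_J$.
\end{Definition}

\begin{Definition}
A group membership (GM) query to group $i$ returns a bit with law $W(\cdot|Z_{Ji})$, the noise being independent from query to query. A user identity (UID) query names a user $j$ and reveals, without noise, whether $J=j$. An attack strategy chooses each query as a function of $G$ and the earlier responses.
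\end{Definition}

\begin{Definition}
The number of queries up to and including the first UID query that names $J$ is denoted by $Q$. The infimum of $\E(Q)$ over all strategies is denoted by $\bar Q$.
\end{Definition}

Randomization does not change $\bar Q$, since the random seed can be fixed. Let $(Z,U)\sim P_{Z,U}$. Given $(Z,U)$, let $Y=Y_1,Y_2,\dots$ be independent with law $W(\cdot|Z)$. We assume $I\triangleq I(U;Y)>0$. The laws $P_{Z,U}$ and $W$ are fixed, and constants may depend on them. We write
\[
h=\log m,\qquad \ell=\log\log m,\qquad B=\log\frac{1}{\min_u P_U(u)}.
\]

\begin{Definition}
A sequence of networks with $m\to\infty$ has group exponent $\alpha\in[0,\infty)$ if $n\geq h^2$ and $(\log\log n)/\ell\to\alpha$.
\end{Definition}
Thus $\alpha=1$ when $n$ is a power of $m$, and $\alpha=0$ when $n$ is a power of $\log m$.

\section{The Adaptive Information Threshold Strategy}
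We first decide how long to keep querying one group. For a binary string $s$ of length $t$, put
\[
p_u(s)=\Pb(Y^t=s|U=u),\qquad q(s)=\Pb(Y^t=s),\qquad \imath(u,s)=\log\frac{p_u(s)}{q(s)}\leq B.
\]
Only strings with $q(s)>0$ are considered. The corresponding laws of the next response are $p_u(\cdot|s)$ and $q(\cdot|s)$.

\begin{Definition}
The query rate is
\[
R=\sup_{\tau\geq1}\frac{I(U;Y^\tau)}{\E(\tau)},
\]
where $\tau$ ranges over the stopping times of $Y_1,Y_2,\dots$ with finite mean. The value of a string $s$ of length $t$ is
\[
V(s)=\sup_{\tau\geq t}\big\{I(U;Y^{\tau}|Y^t=s)-R\,\E(\tau-t|Y^t=s)\big\}\in[0,\log 2].
\]
\end{Definition}
Taking $\tau=1$ shows that $R\geq I$. When $p_u(s)>0$, define
\[
d(u,s)=D\big(p_u(\cdot|s)\,\|\,q(\cdot|s)\big),\qquad f(u,s)=d(u,s)+\sum_y p_u(y|s)V(sy),
\]
and let $\bar f(s)=\sum_u\Pb(U=u|s)f(u,s)$.

\begin{Lemma}\label{lem:stop}
Let $\tau^*=\min\{t\geq1:V(Y^t)=0\}$ and $X=Y^{\tau^*}$.
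\begin{enumerate}
\item[(a)] $V(\emptyset)=0$ and $V(s)=\max\{0,\bar f(s)-R\}$.
\item[(b)] $\E(\tau^*)<\infty$, $I(U;X)=R\,\E(\tau^*)$, and the random variable $\imath(U,X)$ is bounded.
\item[(c)] There is a constant $C$ such that $f(u,s)\leq C\,d(u,s)$ for all $u,s$.
\item[(d)] If $H(U|Y)>0$, then some value $x_0$ of $X$ has $\Pb(U=1|x_0)\notin\{0,P_U(1),1\}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
See Appendix A.
\end{proof}

To \emph{probe} a group is to query it until time $\tau^*$. The string $X$ is the \emph{outcome} of the probe. For a law $\pi$ on $\{0,1\}$, let $q_\pi=\sum_u\pi(u)p_u$ and
\[
I_\pi=\sum_u\pi(u)D(p_u\|q_\pi),\qquad D_\pi=\sum_u\pi(u)D(p_u\|q),\qquad c_\pi=\sum_u\pi(u)\E(\tau^*|U=u),
\]
where the divergences are between laws of the outcome.

\begin{Definition}
Let $\beta=\frac12$ if $H(U|Y)>0$, and $\beta=0$ otherwise. The selection gain is
\begin{equation}\label{eq:kappa}
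\kappa=\frac{\alpha+\beta}{R}-\theta,\qquad
\theta=\inf_{0<\pi(1)<1}\;c_\pi\max\Big\{\frac{\alpha}{I_\pi},\frac{\alpha+\beta}{D_\pi}\Big\}.
\end{equation}
\end{Definition}

The idea behind \eqref{eq:kappa} is as follows. With $n$ groups to choose from, the attacker can prescribe the scanned bits of about $\log n\approx h^\alpha$ candidates. The victim enters a list of this size at a time which is uncertain over a range of about $h^\beta$. At that time $(\alpha+\beta)\ell$ nats are still missing. They are then collected with $\theta\ell$ queries instead of $(\alpha+\beta)\ell/R$.

The adaptive ITS has four parameters: a lead $\Delta\geq0$, a duration $k$, a list size $M$ and a law $\pi$. Put
\[
w_j=\tfrac12\big(P_J(j)+\tfrac1m\big),\qquad h_j=\log\frac1{w_j}\leq\log 2m .
\]
Then $H(J)\leq\E(h_J)\leq H(J)+\log2$. Every user has a score, initially $0$, and is either passive or active, initially passive. Each round has four steps.
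\begin{enumerate}
\item Draw an independent bit from $\pi$ for each active user. Go through the groups not yet inspected until one, say $i$, has these scanned bits. This costs no query.
\item Probe group $i$. Add $\imath(U_{ji},X)$ to the score of each passive user $j$.
\item Send a UID query for each $j$ whose score has reached $h_j$ for the first time. Each user who has now been active for $k$ rounds becomes permanently passive. Send a UID query for such a user $j$ if, summing over those $k$ rounds,
\begin{equation}\label{eq:test}
\sum\imath(U_{ji},X)\geq\Delta\quad\text{and}\quad\sum\log\frac{p_{U_{ji}}(X)}{q_\pi(X)}\geq\log M .
\end{equation}
\item The users $j$ whose scores have reached $h_j-\Delta$ for the first time form a cohort. Activate the cohort if this leaves at most $M$ active users. Otherwise its members stay passive permanently.
\end{enumerate}
If the groups run out, the attacker names all remaining users in turn.

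\begin{Theorem}\label{thm:ach}
(i) There is a constant $C_0$ such that, for every $P_J$ and every $n\geq C_0\log 2m$, the adaptive ITS with $M=\Delta=0$ satisfies
\[
\E(Q)\leq\frac{H(J)+B+\log2}{R}+3 .
\]
(ii) Suppose that the group exponent is $\alpha$ and that $\max_jP_J(j)\leq m^{-\eta}$ for a fixed $\eta>0$. Then, with suitable parameters,
\[
\E(Q)\leq\frac{H(J)}{R}-\big(\kappa-o(1)\big)\log\log m .
\]
\end{Theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{Remark}
Let $U=Z$ be Bernoulli$(p)$, and let $W$ flip its input with probability $\delta\in(0,\frac12)$. If $p=\delta=0.1$, then $I<0.147$. A `yes' has probability $0.18$ and leaves $U$ uniform, so a second query then yields $0.3680\ldots$ nats. Repeating once after each `yes' shows that $R>0.18$.

The ratio $R/I$ is unbounded. Fix $\delta$, put $\rho=\delta/(1-\delta)$, and let $p\to0$. Stop when the number of `yes' responses minus the number of `no' responses equals $-1$ or $\lceil\log p/\log\rho\rceil$. Then $\E(\tau)=O(1)$. The upper level is reached with probability at least $1-\rho$ if $U=1$, and at most $p$ if $U=0$. Hence $I(U;Y^\tau)\geq p\,[(1-\rho)\log\frac1{2p}-\log2]$, whereas $I=O(p)$.
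\end{Remark}

\begin{Remark}\label{rem:pos}
At $\pi=P_U$ we have $I_\pi/c_\pi=D_\pi/c_\pi=R$, so $\kappa\geq0$. If $\alpha+\beta>0$, then $\kappa>0$ unless $D(p_u\|q)/\E(\tau^*|U=u)$ is the same for both $u$. Indeed, outside that case $D_\pi/c_\pi$ has a nonzero derivative at $P_U$. The ratio $I_\pi/c_\pi$ has the same derivative, because $0\leq D_\pi-I_\pi\leq D(\pi\|P_U)$. A small change of $\pi$ therefore raises both ratios.
\end{Remark}

\begin{Remark}
The bound \eqref{eq:old} is stated in~\cite{its} for $n>H(J)\ell/I$. However, order $\log m$ groups can be necessary even when $H(J)=O(1)$. Give mass $1-1/h$ to one user and spread the rest evenly. The scan splits the users into at most $2^n$ classes, within which GM queries do not help. So $\bar Q\geq(m-1)2^{-n-1}/h$.
\end{Remark}

\section{Converse Theorems}
The converse argument of~\cite{its} treats the responses as outputs of the memoryless channel $P_{Y|U}$ with input law $P_U$. Repetition introduces memory, and both repetition and selection change the input law. We control these effects for all query sequences at once, using the following standard maximal inequality.

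\begin{Lemma}\label{lem:max}
For each of $L$ indices $a$, let $\xi_1(a),\dots,\xi_m(a)$ be independent, with $|\xi_j(a)|\leq K$ and $\sum_j\E|\xi_j(a)|\leq\mu$. Then
\[
\E\max_a\Big|\sum_j\big(\xi_j(a)-\E\xi_j(a)\big)\Big|\leq2\sqrt{K\mu\log 2L}+2K\log 2L .
\]
\end{Lemma}
\begin{proof}
Since $e^x\leq1+x+x^2$ for $|x|\leq1$, each centered sum has log moment generating function at most $\lambda^2K\mu$ for $|\lambda|\leq1/K$. By Jensen's inequality, the left side is at most $\lambda^{-1}\log 2L+\lambda K\mu$ for $0<\lambda\leq1/K$. Optimize over $\lambda$.
\end{proof}

\begin{Theorem}\label{thm:con1}
There is a constant $C_1$ such that, for all $m,n\geq2$ and every $P_J$,
\[
\bar Q\geq\frac{H(J)}{R}-C_1\log\log(mn).
\]
\end{Theorem}
\begin{proof}
See Appendix C.
\end{proof}

In the setting of Theorem~\ref{thm:ach}(ii), it follows that $\bar Q=H(J)/R-\Theta(\log\log m)$ whenever $\kappa>0$. The next theorem identifies the coefficient.

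\begin{Theorem}\label{thm:con2}
Suppose that, for all $(u,y)$ of positive probability,
\begin{equation}\label{eq:cond}
D\big(P_{Z|U=u,Y=y}\,\|\,P_{Z|Y=y}\big)\leq I .
\end{equation}
Then $R=I$ and $\tau^*=1$. If $J$ is uniform and the group exponent is $\alpha$, then
\[
\bar Q=\frac{\log m}{I(U;Y)}-\big(\kappa+o(1)\big)\log\log m .
\]
\end{Theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{Remark}
Condition \eqref{eq:cond} holds for every $P_{Z,U}$ when $W$ is noiseless. By continuity, it holds for all sufficiently weak response noise when $P_{Z,U}$ has full support.

Forbidding repeated queries, or letting a repeated query return the same response, is equivalent to replacing $Z$ by $Y$ and making $W$ noiseless. So Theorem~\ref{thm:con2} gives the optimum in both of these settings for every noise model. For example, let $U$ be Bernoulli$(0.1)$, let $Y$ be $U$ flipped with probability $0.1$, and let $n$ be a power of $m$. Then the uniform $\pi$ is optimal in \eqref{eq:kappa}, and $\kappa\approx7.5$.
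\end{Remark}

\section{Conclusion}
The first-order cost of active de-anonymization is $H(J)/R$, where $R$ is the best information per query obtainable from one group by optimal stopping. Selecting groups for the leading candidates saves a further $\kappa\log\log m$ queries. This saving is optimal for the uniform prior under \eqref{eq:cond}. For other diffuse priors, or without \eqref{eq:cond}, we have determined the order of the second term when $\kappa>0$, but its coefficient remains open.

\appendix
We use Ville's inequality throughout: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

\subsection{Proof of Lemma~\ref{lem:stop}}
(a) The definition of $R$ gives $V(\emptyset)=0$. By the chain rule, the supremum defining $V(s)$, restricted to rules that make at least one more query, equals
\[
I(U;Y_{t+1}|Y^t=s)-R+\sum_yq(y|s)V(sy)=\bar f(s)-R .
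\]

(b) Since $I(U;Y^\tau)\leq\log2$, stopping times whose ratios tend to $R$ have bounded means. Hence $\bar f(\emptyset)-R=0$, and $V(Y^t)=\bar f(Y^t)-R$ for all $t<\tau^*$.

Let $\omega(s)$ be the posterior log-odds of $Z$ given $s$. Since $I>0$, each response $y$ shifts $\omega$ by a fixed nonzero amount, possibly infinite. So does conditioning on $U=u$. If $V(s)>0$, then $H(Z|Y^t=s)>R$, so $\omega(s)$ lies in a fixed bounded interval. On this interval both responses have probability bounded below, and a bounded run of equal responses leaves it. Thus $\tau^*$ has a geometric tail. Summing the identity for $V$ over $t<\tau^*$ gives $I(U;X)=R\,\E(\tau^*)$.

Finally, $\omega(X)$ is either infinite or bounded by a constant. So each $\Pb(U=u|X)$ is either zero or bounded below, and $\imath(U,X)$ is bounded.

(c) If $V(sy)=0$ for all $y$, then $f=d$. Otherwise $\omega(s)$ lies in a fixed bounded interval. Then $|\Pb(Z=1|u,s)-\Pb(Z=1|s)|$ is bounded below, and by Pinsker's inequality so is $d(u,s)$. Now use $f\leq d+\log2$.

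(d) If $Y$ determines $Z$, then $X=Y$, and any $y$ with $H(U|Y=y)>0$ will do. Otherwise some $y$ has $W(y|0)W(y|1)>0$. Let $x_0$ be the outcome consisting only of $y$'s. Then $\omega(x_0)$ is finite and differs from $\omega(\emptyset)$. The claim follows because $\Pb(U=1|s)$ is a nonconstant affine function of $\Pb(Z=1|s)$. \qed

\subsection{Proof of Theorem~\ref{thm:ach}}
Condition on $J$. Suppose at first that the supply of groups is infinite, and let the rounds continue after the victim is found. Given the past, the selected column has independent entries, with law $\pi$ for active users and $P_U$ for passive users. The outcome depends on this column only through the victim's entry.

In her passive rounds, the victim's score is a random walk with bounded increments of mean $I(U;X)$, each at most $B$. By Wald's identity and Lemma~\ref{lem:stop}(b), raising it by $x\geq0$ costs at most $(x+B)/R$ queries on average. By Hoeffding's inequality, for a suitable $C_0$ it reaches $\log2m$ within $C_0\log2m$ passive rounds with probability at least $1-1/m$.

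\emph{Wrong UID queries.} Let $j\neq J$. Note that
\[
\sum_uP_U(u)e^{\imath(u,x)}=1\ \text{ for each outcome }x,\qquad\sum_xq(x)e^{\imath(u,x)}=1\ \text{ for each }u.
\]
By the first identity, the exponential of the score of $j$ is a martingale. So the score reaches $h_j$ with probability at most $w_j$. This causes at most one wrong query on average.

By both identities, the product of $e^{\imath(U_{ji},X)}$ over the rounds in which $j$ and $J$ are not both active is also a martingale. If $j$ passes \eqref{eq:test} and is never active together with $J$, this product reaches $1/w_j$. Such users cause at most one wrong query on average.

A user who is active together with $J$ is active in the first or the last active round of $J$. There are at most $2M$ such users. The active entries of users other than $J$ affect neither the outcomes nor the activation times. Given all outcomes and activation times, these entries are therefore independent with law $\pi$, and the exponential of the second sum in \eqref{eq:test} has mean one. Each such user passes with probability at most $1/M$, which adds at most two wrong queries on average.

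\emph{Part (i).} Nobody is activated, and each round uses one group. Given $J$, the expected cost is at most $(h_J+B)/R+2$. The groups run out before success with probability at most $1/m$, and this adds at most $m$ queries. Averaging over $J$ proves (i).

\emph{Part (ii).} If $\alpha+\beta=0$, then $\kappa=0$ and (i) applies. Otherwise fix $0<\epsilon<\alpha+\beta$ and a law $\pi$ of full support, and set
\[
\Delta=(\alpha+\beta-\epsilon)\ell,\qquad M=\Big\lfloor\frac{\log n}{3B}\Big\rfloor=h^{\alpha+o(1)},\qquad
k=\Big\lceil\ell\max\Big\{\frac{\alpha+\epsilon}{I_\pi},\frac{\alpha+\beta}{D_\pi}\Big\}\Big\rceil .
\]
Each inspected group is selected with conditional probability at least $e^{-BM}\geq n^{-1/3}$, and $n^{2/3}\geq h^{4/3}$. By the Chernoff bound, the $n$ groups suffice for $C_0\log2m+k$ rounds with probability $1-o(1/m)$. So the finite supply again costs $O(1)$.

Let $\sigma_j$ be the round in which the score of $j$ first reaches $h_j-\Delta$. We claim that, for $j\neq J$,
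\begin{equation}\label{eq:pair}
\Pb(\sigma_j\leq\sigma_J\leq\sigma_j+k)=O\big(k\,w_je^{\Delta}h^{-\beta}\big).
\end{equation}
Each user is passive up to her own crossing time, so this probability can be computed as if nobody were activated. Let $\tilde\Pb$ be the law under which each entry of $j$ is instead drawn from $\Pb(U=\cdot|X)$, independently given the outcomes. On $\{\sigma_j=t\}$, the likelihood ratio of the first $t$ entries of $j$ is at least $e^{h_j-\Delta}$. Under $\tilde\Pb$, the times $\sigma_j$ and $\sigma_J$ are independent given the sequence $\mathbf X$ of outcomes. Hence the left side of \eqref{eq:pair} is at most
\[
w_je^\Delta\,\tilde\Pb(\sigma_j\leq\sigma_J\leq\sigma_j+k)\leq w_je^\Delta(k+1)\,\E\sup_t\Pb(\sigma_J=t|\mathbf X).
\]
This proves \eqref{eq:pair} when $\beta=0$.

Let $\beta=\frac12$. For large $m$, the event $\sigma_J=t$ requires $t\geq t_0=\lfloor\eta h/(2B)\rfloor$. It also requires the score at time $t$ to lie in a given interval of length $B$. Let $N_0$ count the outcomes equal to $x_0$, from Lemma~\ref{lem:stop}(d), among the first $t_0$. Condition on $\mathbf X$ and on the victim's entries outside these $N_0$ rounds. The score at time $t$ is then an affine function, with fixed nonzero slope, of a nondegenerate binomial variable with $N_0$ trials. So $\sup_t\Pb(\sigma_J=t|\mathbf X)=O((N_0+1)^{-1/2})$. The mean of this bound is $O(h^{-1/2})$, which proves \eqref{eq:pair}.

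If the victim's cohort is not activated, the event in \eqref{eq:pair} holds for at least $M$ users. By Markov's inequality, this has probability $O(kh^{\alpha-\epsilon}/M)=o(1)$. If she is activated, each of her sums in \eqref{eq:test} has variance $O(\ell)$, and its mean exceeds its threshold by at least $(\epsilon-o(1))\ell$. So she passes with probability $1-o(1)$. If either step fails, her score has at most $\Delta$ left to climb. Uniformly in $J$, therefore,
\[
\E(Q|J)\leq\frac{h_J-\Delta+B}{R}+kc_\pi+o(1)\,\frac{\Delta+B}{R}+O(1).
\]
Average over $J$. Then let $\epsilon\to0$ and let $\pi$ approach the infimum in \eqref{eq:kappa}, both sufficiently slowly. \qed

\subsection{Proof of Theorem~\ref{thm:con1}}
We may assume that $mn$ is large, that the strategy is deterministic, and that $\E(Q)\leq h/R$. Put $T=\lceil\log^2(mn)\rceil$ and $\Lambda=4\log T$.

A \emph{history} $v$ is a sequence of queries and responses in which every UID response is `no'. If $s_i$ is the string of responses from group $i$ in $v$, define
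\[
q(v)=\prod_iq(s_i),\qquad S_j(v)=\sum_i\imath(U_{ji},s_i).
\]
For fixed $G$, the strategy is a tree of histories, and $q$ sums to one over each level of the tree. For a node $v$,
\begin{equation}\label{eq:path}
\Pb(J=j,\ \text{the attack passes through }v\,|\,G)=P_J(j)\,q(v)\,e^{S_j(v)}\,\one\{j\text{ is not named in }v\}.
\end{equation}
Write $S(t)$ for the victim's score $S_J$ after $t$ queries. We use the filtration generated by $G$, $J$ and the responses. A GM query to a group with entry $u=U_{Ji}$ and current string $s$ has response law $p_u(\cdot|s)$. If query $t$ is of this kind, put $d_t=d(u,s)$, $f_t=f(u,s)$ and $\bar f_t=\bar f(s)$. For a UID query, set all three to zero.

The process $S(t)$ has drift $d_t$. Both $e^{-S(t)}$ and its factor for any one group are supermartingales. If $p_u(s)>0$, then $\imath(u,s)\geq\log p_u(s)\geq-O(|s|+1)$. So up to time $T$, the quantities $f_t$ and $\bar f_t$ and the increments of $S$ are $O(T)$.

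Let $\nu$ be the minimum of $Q$, $T$ and the first time at which $S(t)\geq h_J$.

\emph{Step 1: the score must become large.} By \eqref{eq:path} and $P_J(j)\leq2w_j$, we have $\E(e^{h_J-S(Q)};\,Q\leq T)\leq2T$. By Jensen's inequality,
\[
\E\big(h_J-S(\nu)\big)^+\leq\log(1+2T)+\Pb(Q>T)\log2m+\E e^{-S(\nu)}=O(\Lambda).
\]
Hence $\E S(\nu)\geq H(J)-O(\Lambda)$.

\emph{Step 2: a potential.} The process $S(t)+\sum_iV(s_i)$ starts at zero. By Lemma~\ref{lem:stop}(a), its drift is at most $R+f_t-\bar f_t$. Since $V\geq0$,
\[
\E S(\nu)\leq R\,\E(Q)+\E\sum_{t\leq\nu}(f_t-\bar f_t).
\]
It remains to show that the last term is at most $O(\Lambda)$.

\emph{Step 3: queries made at a low score.} Call a GM query at time $t\leq Q\wedge T$ \emph{light} if $S(t-1)-\imath(u,s)\leq h_J-2\Lambda$. For every history $v$ with $|v|<T$ and every group $i$, let
\[
\xi_j(v,i)=P_J(j)e^{S_j(v)}\big(f(U_{ji},s_i)-\bar f(s_i)\big)\,
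\one\{j\text{ is not named in }v,\ S_j(v)-\imath(U_{ji},s_i)\leq h_j-2\Lambda\},
\]
read as zero if $S_j(v)=-\infty$. These variables are independent over $j$. They have mean zero, because the score from the groups other than $i$ is independent of $U_{ji}$, and $P_U(u)e^{\imath(u,s)}=\Pb(U=u|s)$.

Lemma~\ref{lem:max} applies with $K=O(Te^{-2\Lambda})$, $\mu=O(T)$ and $\log 2L=O(T^2)$. By \eqref{eq:path},
\begin{equation}\label{eq:light}
\E\sum_{t\text{ light}}(f_t-\bar f_t)\leq T\,\E\max_{v,i}\Big|\sum_j\xi_j(v,i)\Big|=O(T^3e^{-\Lambda})=O(1).
\end{equation}

\emph{Step 4: the other queries.} Let $\mathcal B$ be the event that, by time $Q\wedge T$, either some group has had $\imath(U_{Ji},s_i)<-\Lambda$, or $S$ has reached $h_J$ and then fallen below $h_J-\Lambda$. At most $T$ groups are queried, so Ville's inequality gives $\Pb(\mathcal B)\leq(T+1)e^{-\Lambda}$. The sums in question are $O(T^2)$, so $\mathcal B$ contributes $O(1)$ to their means.

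Outside $\mathcal B$, no query after time $\nu$ is light, since $\imath\leq B<\Lambda$. Also, every GM query up to time $\nu$ that is not light has $S(t-1)>h_J-3\Lambda$. By \eqref{eq:light} and Lemma~\ref{lem:stop}(c),
\[
\E\sum_{t\leq\nu}(f_t-\bar f_t)\leq O(1)+C\,\E\sum_{t\leq\nu}d_t\one\{S(t-1)>h_J-3\Lambda\}\leq O(1)+C\,\E\big(S(\nu)-h_J+3\Lambda\big)^+ .
\]
The last inequality uses $b^+-a^+\geq(b-a)\one\{a>0\}$. Finally, $S(\nu)\leq h_J+\Lambda+B$ outside $\mathcal B$, and $S(\nu)\leq h_J+O(T)$ always. So the right side is $O(\Lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:con2}}
Averaging \eqref{eq:cond} over $u$ gives $I(U;Z|Y=y)\leq I$. Hence $I(U;Y^\tau)\leq I+I\,\Pb(\tau\geq2)\leq I\,\E(\tau)$. So $R=I$, $V(y)=0$, $\tau^*=1$ and $c_\pi=1$. The upper bound now follows from Theorem~\ref{thm:ach}(ii).

\emph{Setting for the lower bound.} We help the attacker by letting the second query to a group return $Z_{Ji}$. It can then simulate all further responses, so no group needs a third query. Take a deterministic strategy in this model that never names a user twice and has $\E(Q)\leq\bar Q+1\leq h/I+O(1)$. Define $p_u$, $q$ and $\imath$ from the law of $(U,Y,Z)$. The increments of the victim's score are now bounded in absolute value by a constant $B'$.

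Put $T=\lfloor h^2\rfloor\leq n$. For fixed $G$, answering `no' to every UID query yields a tree of GM queries, with a list of named users at each node. Cut this tree at depth $T$, and extend shorter branches to depth $T$ with unused groups. Let the victim's responses run to depth $T$, whether or not she has been named.

From now on, histories contain only GM queries and time counts only GM queries. Given $G$, the probability that $J=j$ and the path passes through $v$ is $q(v)e^{S_j(v)}/m$. Let $N$ and $N'$ be the numbers of GM and UID queries in the actual attack, so that $Q=N+N'$.

Let $q'$ be any law on the paths of the tree with the same support as $q$. Put $S'(t)=S(t)+\log(q(v_t)/q'(v_t))$, where $v_t$ is the node reached at time $t$. Then
\begin{equation}\label{eq:guess}
\Pb\big(N\leq T,\ N'\leq g,\ S'(N)\leq h-x\big)\leq g\,e^{-x}.
\end{equation}
Indeed, each name at a node $v$ contributes at most $q'(v)e^{-x}$, and only the first $g$ names on each path count.

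Fix $\epsilon\in(0,1)$ and put
\[
\gamma_0=h-(\alpha+20)\ell,\qquad\gamma_1=h-(\alpha+\beta+\epsilon)\ell .
\]
Let $\sigma_0$ and $\sigma_1$ be the first times at which $S(t)$ reaches $\gamma_0$ and $\gamma_1$, taken to be infinite if this does not happen by time $T$. Let $\nu=\sigma_0\wedge T$. We bound $\sigma_0$, $\sigma_1-\sigma_0$ and $N-\sigma_1$ in turn. Below, ``w.h.p.'' means with probability $1-o(1)$.

\emph{Step 1: reaching $\gamma_0$.} By \eqref{eq:guess} with $q'=q$ and $g=T$, we have $\Pb(Q\leq T,\,N<\sigma_0)\leq h^{-18}$. Also $\Pb(Q>T)=O(1/h)$. Therefore
\begin{equation}\label{eq:nu}
\E(\nu-Q)^+=o(1),\qquad\Pb(\sigma_0>T)=O(1/h).
\end{equation}
Run the same tree on a new user who is independent of the network, and mark the resulting quantities with a tilde. For every history $v$ with $|v|\leq T$, let
\[
\xi_j(v)=m^{-1}e^{S_j(v)}\one\{\text{the score of $j$ first reaches $\gamma_0$ at the end of }v\}.
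\]
Then $\Pb(\sigma_0=t|G)=\sum_vq(v)\sum_j\xi_j(v)$, where $v$ runs over level $t$ of the tree. The same formula with $\E\xi_j(v)$ in place of $\xi_j(v)$ gives $\Pb(\tilde\sigma_0=t|G)$.

There are at most $(4n)^T$ histories. So Lemma~\ref{lem:max} applies with $K=O(h^{-\alpha-20})$, $\mu=1$ and $\log2L\leq h^{\alpha+2+o(1)}$. Summing over the $T$ levels, the laws of $\sigma_0$ and $\tilde\sigma_0$ differ by $o(h^{-6})$ in total variation. In particular, $\E\tilde\nu=\E\nu+o(1)$.

Reveal each entry of the new user when its group is first queried. Her score then has drift $I$ at a first query and, by \eqref{eq:cond}, drift at most $I$ at a second query. Thus $\tilde S(t)=It-A(t)+\Gamma(t)$, where $A$ is nonnegative and $\Gamma$ is a martingale with bounded increments. By \eqref{eq:nu} and $\E e^{-\tilde S(\tilde\nu)}\leq1$, we have $\E\tilde S(\tilde\nu)\geq\gamma_0-O(1)$. Hence
\begin{equation}\label{eq:mean}
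\E\nu\geq\gamma_0/I-O(1).
\end{equation}
Since $\E\tilde\nu\leq h/I+O(1)$, we also get $\E A(\tilde\nu)=O(\ell)$ and $\E|\Gamma(\tilde\nu)|=O(\sqrt h)$. When $\tilde\sigma_0\leq T$, the score $\tilde S(\tilde\nu)$ lies in $[\gamma_0,\gamma_0+B']$. So $|\tilde\sigma_0-\gamma_0/I|\leq\ell\sqrt h$ w.h.p., and the same holds for $\sigma_0$. Moreover, \eqref{eq:nu} and \eqref{eq:mean} give $\E(Q-\nu)^+=O(\ell)$. Put $\mathcal W=\{t\in\mathbb N:|t-\gamma_0/I|\leq2\ell\sqrt h\}$. We conclude that w.h.p.
\begin{equation}\label{eq:window}
\sigma_0\leq N\leq Q\leq\sigma_0+\ell^2,\qquad N'\leq\ell^2,\qquad\sigma_0,N\in\mathcal W .
\end{equation}

\emph{Step 2: from $\gamma_0$ to $\gamma_1$.} Put $k=\lfloor(\gamma_1-\gamma_0-\epsilon\ell)/I\rfloor=\Theta(\ell)$. We show that
\begin{equation}\label{eq:middle}
\Pb(\sigma_0\in\mathcal W,\ \sigma_1\leq\sigma_0+k)=o(1).
\end{equation}
A single union bound over whole histories would lose a power of $h$ here. We therefore treat the last $k$ queries separately from those before them.

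Fix any history $v$ with $|v|\in\mathcal W$, and condition on the columns of $G$ that occur in $v$. This determines the set $\mathcal A_v$ of users whose scores first reach $\gamma_0$ at the end of $v$. Let $\mathcal T$ be a tree of $k$ further queries. For $j\in\mathcal A_v$ and a continuation $w$ of length at most $k$, put
\[
\chi_j(w)=e^{S_j(vw)-S_j(v)}\one\{\text{the score of $j$ first reaches $\gamma_1$ at the end of }vw\},
\]
\[
g_j(\mathcal T)=\sum_{w\in\mathcal T}q(w|v)\chi_j(w),\qquad F_v=\max_{\mathcal T}\sum_{j\in\mathcal A_v}g_j(\mathcal T).
\]
Here $0\leq\chi_j\leq b\triangleq e^{\gamma_1-\gamma_0+B'}$. The number $g_j(\mathcal T)$ is the probability, given $G$ and $v$, that victim $j$ reaches $\gamma_1$ within $\mathcal T$. It lies in $[0,1]$ and depends only on row $j$ of $G$.

For a fixed $\mathcal T$, average over the remaining entries of row $j$. As in Step 1, the score has drift at most $I$. To reach $\gamma_1$, it must rise by at least $Ik+\epsilon\ell-B'$ within $k$ steps. Kolmogorov's inequality gives $\E g_j(\mathcal T)=O(1/\ell)$, uniformly in $v$, $j$ and $\mathcal T$.

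Let $\Xi=\max_w\sum_{j\in\mathcal A_v}(\chi_j(w)-2\E\chi_j(w))$. The empty continuation shows that $\Xi\geq0$. Since $e^x\leq1+2x$ on $[0,1]$, we have $\E e^{\Xi/b}\leq(4n)^k$, and so $\E\Xi\leq bk\log4n$. For all $\mathcal T$ simultaneously,
\[
\sum_{j\in\mathcal A_v}g_j(\mathcal T)\leq2\sum_{j\in\mathcal A_v}\E g_j(\mathcal T)+k\,\Xi .
\]
Therefore $\E F_v=O(|\mathcal A_v|/\ell+bk^2\log n)$.

The variable $F_v$ is a function of $|\mathcal A_v|$ independent rows, and changing one row changes it by at most one. McDiarmid's inequality~\cite{mcd} gives $\Pb(F_v>\E F_v+\sqrt{|\mathcal A_v|z})\leq e^{-2z}$. Take $z=T\log4n$, remove the conditioning, and apply a union bound over $v$. Since $\sqrt{|\mathcal A_v|z}\leq|\mathcal A_v|/\ell+\ell z$, w.h.p. the scan $G$ satisfies
\[
F_v=O\big(|\mathcal A_v|/\ell+bk^2\log n+\ell z\big)\quad\text{for all }v\text{ with }|v|\in\mathcal W .
\]

For such a $G$, the conditional probability of the event in \eqref{eq:middle} is at most $m^{-1}e^{\gamma_0+B'}\sum_vq(v)F_v$. The sum runs over the nodes of the attacker's tree with $|v|\in\mathcal W$ and $\mathcal A_v\neq\emptyset$. Over these nodes,
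\[
m^{-1}e^{\gamma_0}\sum_vq(v)|\mathcal A_v|\leq\Pb(\sigma_0\leq T|G)\leq1,\qquad\sum_vq(v)\leq h^{\beta+o(1)} .
\]
For $\beta=\frac12$, the second bound holds because the sum is at most $|\mathcal W|$. For $\beta=0$, every finite score at $v$ equals $-\log q(v)$, so each path contains at most one such node. The probability is thus at most
\[
O(1/\ell)+h^{\beta+o(1)}\big(h^{\alpha}e^{\gamma_1-h}+h^{\alpha+2}e^{\gamma_0-h}\big)=O(1/\ell)+h^{-\epsilon+o(1)} .
\]
This proves \eqref{eq:middle}.

\emph{Step 3: from $\gamma_1$ to identification.} There are $\lambda_1,\lambda_2\geq0$ such that
\begin{equation}\label{eq:dual}
\lambda_1\alpha+\lambda_2(\alpha+\beta)=\theta,\qquad\lambda_1I_\pi+\lambda_2D_\pi\leq1\ \text{ for all }\pi .
\end{equation}
For $\alpha=0$, take $\lambda_1=0$ and $\lambda_2=1/\max_\pi D_\pi$. For $\alpha>0$, note that $I_\pi$ is concave and $D_\pi$ is linear. The minimax theorem gives
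\[
\frac1\theta=\min_{0\leq a\leq1}\max_\pi\Big\{\frac{aI_\pi}{\alpha}+\frac{(1-a)D_\pi}{\alpha+\beta}\Big\},
\]
and a minimizing $a$ yields \eqref{eq:dual}.

Next, $I_\pi=\min_{q^*}\sum_u\pi(u)D(p_u\|q^*)$. A second use of the minimax theorem gives a law $q^*$ of full support on the responses such that
\begin{equation}\label{eq:star}
\lambda_1D(p_u\|q^*)+\lambda_2D(p_u\|q)\leq1\quad\text{for }u=0,1 .
\end{equation}
Taking $\pi=P_U$ in \eqref{eq:dual} also gives $(\lambda_1+\lambda_2)I\leq1$.

By \eqref{eq:guess} and \eqref{eq:window}, $S(N)>h-\epsilon\ell$ w.h.p. Hence $\sigma_1\leq N$ and $\sigma_1\in\mathcal W$ w.h.p.

For a stopping time $r$ of the path, let $q^{(r)}$ be obtained from $q$ by using $q^*$ for the responses to first queries made after time $r$. Let $S^{(r)}$ be the corresponding score in \eqref{eq:guess}. There is a family of $h^{\beta+o(1)}$ stopping times of the path, one of which w.h.p. equals $\sigma_1$. For $\beta=\frac12$, take the constants in $\mathcal W$. For $\beta=0$, take the first time at which $-\log q(v_t)\geq\gamma_1$. Apply \eqref{eq:guess} to each member, with $g=\ell^2$ and $x=(\beta+\epsilon)\ell$. A union bound gives $S^{(\sigma_1)}(N)>h-(\beta+\epsilon)\ell$ w.h.p. Since $S(\sigma_1)\leq\gamma_1+B'$, w.h.p.
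\begin{equation}\label{eq:need}
S^{(\sigma_1)}(N)-S(\sigma_1)\geq\alpha\ell-B',\qquad S(N)-S(\sigma_1)\geq(\alpha+\beta)\ell-B' .
\end{equation}

On $\{\sigma_1\in\mathcal W\}$, consider the process
\[
\Psi(t)=\lambda_1\big(S^{(\sigma_1)}(\sigma_1+t)-S(\sigma_1)\big)+\lambda_2\big(S(\sigma_1+t)-S(\sigma_1)\big)
\]
in the filtration generated by $G$, $J$ and the responses. Its increments are bounded. Its drift is at most $1$ at a first query, by \eqref{eq:star}. At a second query it is at most $(\lambda_1+\lambda_2)I\leq1$, by \eqref{eq:cond}. By \eqref{eq:dual} and \eqref{eq:need}, $\Psi(N-\sigma_1)\geq\theta\ell-O(1)$ w.h.p. By Kolmogorov's inequality, $\Psi$ reaches this level before time $(\theta-\epsilon)\ell$ with probability $O(1/\ell)$. So $N-\sigma_1\geq(\theta-\epsilon)\ell$ w.h.p.

\emph{Step 4: adding the three stages.} By \eqref{eq:window}, \eqref{eq:middle} and Step 3, $Q-\nu\geq k+(\theta-\epsilon)\ell$ w.h.p. With \eqref{eq:nu} and \eqref{eq:mean}, this gives
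\[
\bar Q+1\geq\E(Q)\geq\frac{\gamma_0}{I}+k+(\theta-\epsilon)\ell-o(\ell)=\frac hI-\Big(\kappa+\epsilon+\frac{2\epsilon}{I}+o(1)\Big)\ell .
\]
Since $\epsilon$ is arbitrary, the theorem follows. \qed

\end{document}
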